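# Strict Bounds in First-Arrival Tomography: Convexity and Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strict bounds are confidence intervals found by optimizing a functional over all models that fit the data. Their duality theory rests on linearity, and first-arrival times are nonlinear in slowness because the rays depend on the unknown. We show that in the plane the problem is nevertheless exactly convex. We assume a convex domain, stations on its boundary, and a slowness that is continuous, positive and bounded above, with no positive lower bound prescribed. A table of boundary times can then be approached by lowering a model $s$ on sets of vanishing area if and only if it satisfies the Monge inequalities and does not exceed the times of $s$. Consequently, strict bounds on averages of slowness have a dual problem over bundles of rays, with no duality gap when the confidence region is nonempty. For one-norm or infinity-norm misfit they can be bracketed by linear programs of polynomial size. In three dimensions, under the same prior, convexity fails and testing the data for consistency is NP-hard. Finally, for binned data on a ball of any dimension at least two, with two-sided bounds on slowness, we find the limit of the strict bounds as the contrast tends to zero. In general it is not the linearized bound.

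**Keywords.** Strict bounds, nonlinear inverse problems, travel-time tomography, duality, discretization error, multicommodity flow.

## 0 Preamble

Suppose we have timed first arrivals across a cross-section and want a confidence interval for the mean slowness of some part of it. Two procedures suggest themselves. We could freeze the rays of a reference model and solve a linear problem, but the rays may be wrong. Or we could search among pixel models with ray tracing, but the search may stop at a local optimum, and it omits all structure finer than a pixel. Neither procedure guarantees coverage.

Stark [15] showed how to enclose the correct interval between a primal and a dual computation when the data are linear. In his section 10.2 he names curved-ray tomography as a notable case outside that framework. This paper constructs the missing dual for planar first-arrival tomography, with no linearization and no quantitative smoothness assumption, and proves that it is exact.

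## 1 Introduction

Two elementary facts constrain first-arrival times. The first is Fermat's principle: a first arrival is no later than the time along any trial path. The second is topological: in the plane, two rays whose ends alternate around the boundary must meet, and can exchange tails. Each fact yields linear inequalities. Our main result, Theorem 2, says that there are no further constraints. In particular, the average of the travel-time tables of two models is reproduced, as accurately as we like, by a model that equals their average outside a set of arbitrarily small area.

The closest work in inverse theory is Berryman's [3]. He used Fermat's principle to show that the models whose times are all at least the observed ones form a convex set. That treats one side of each error bar. The requirement that the times also be small enough is not convex, and it is the side dealt with here. Medin, Parker and Constable [12] compute bounds in a different nonlinear problem, electromagnetic sounding, by nonlinear optimization. Recent work on calibrating strict bounds [2] assumes linear data. Uniqueness theorems such as [14] concern exact data and simple metrics, and the models built below need not be simple.

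Several ingredients come from elsewhere.

- Thin fast channels can imitate a direction-dependent metric. This is due to Braides, Buttazzo and Fragalà [4]. Davini [7] relaxed integral functionals in that setting, and Lemma 5 is a version of their constructions. Seismologists know a related bias toward fast paths [16].
- Finite metrics satisfying the Monge (or Kalmanson) inequalities are sums of circular cuts [5], and are the boundary metrics of planar graphs [8].
- The routing theorem of Okamura and Seymour [13] is the main outside result we use. Uncrossing systems of curves is a standard device; Cossarini [6] uses it to study fillings of the circle.
- Bracketing a bound by enlarging the allowed misfit is Lang's idea [10].

What is new, as far as I know, is that a Monge table can be realized *beneath any prescribed slowness field* whose times dominate it, together with the consequences for inference.

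Section 2 poses the primal problem and section 3 derives the dual. Section 4 proves convexity. Section 5 shows that there is no duality gap and bounds the discretization error. Section 6 goes beyond the plane, and section 7 lists limitations and open questions.

## 2 The Strict Bounds Primal Problem

### 2.1 Notation

The domain $\Omega\subset\mathbf R^d$ is compact and convex with nonempty interior. We take $d=2$ except in Lemma 5 and section 6. A *path* is a Lipschitz map $\gamma:[0,1]\to\Omega$, and $\int_\gamma s$ is the integral with respect to arc length. For continuous $s\ge0$ let

$$\tau_s(x,y)=\inf\Big\{\int_\gamma s:\ \gamma\text{ joins }x\text{ to }y\Big\}.$$

The table of first-arrival times, $T[s]$, is the restriction of $\tau_s$ to $\partial\Omega\times\partial\Omega$. It is increasing and concave in $s$. The prior information is that the true slowness $s_0$ lies in

$$\mathsf C=\{s\text{ continuous}:\ 0<s\le b\},$$

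where $b$ is a constant. There are $n$ pairs of stations $p_j,q_j\in\partial\Omega$. For a function $D$ of two boundary points put $\mathbf f[D]=(D(p_j,q_j))_{j=1}^n$. The data are $\boldsymbol\delta=\mathbf f[T[s_0]]+\mathbf e$.

Misfit is measured in a norm scaled so that $\|\mathbf y\|\le\max_j|y_j|$, with dual norm $\|\cdot\|_*$. We choose $\chi$ so that $\|\mathbf e\|<\chi$ with probability at least $1-\alpha$.

### 2.2 The Primal Problem $\mathcal P$

Let $H[s]=\int_\Omega ws$. The weight $w$, extended by zero, is assumed bounded and of bounded variation; the average over a polygon is an example. The primal problem is to find

$$v(\chi)=\inf\{H[s]:\ s\in\mathsf C,\ \|\mathbf f[T[s]]-\boldsymbol\delta\|<\chi\}. \tag{1}$$

Then $v(\chi)\le H[s_0]$ with probability at least $1-\alpha$, simultaneously for all $w$. Upper bounds follow on changing the sign of $w$. Let $\chi_0$ be the infimum of the misfit over $\mathsf C$, so that the confidence region is nonempty exactly when $\chi>\chi_0$.

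## 3 Naive Duality

### 3.1 Crossing Rays

Call a symmetric function $D$ that vanishes on the diagonal *Monge* if

$$D(p,r)+D(q,t)\ge D(q,r)+D(t,p) \tag{2}$$

whenever $p,q,r,t$ lie in cyclic order on $\partial\Omega$, coincidences allowed. Taking $q=r$ gives the triangle inequality, so $D$ is a pseudometric. Every $T[s]$ is Monge, because a path from $p$ to $r$ meets any path from $q$ to $t$. For an arc $I$, the *cut* $\kappa_I(p,q)$ is $1$ if exactly one of $p,q$ lies in $I$, and $0$ otherwise. Cuts are Monge.

For arcs $I=[x,x']$ and $J=[y,y']$, with $x,x',y,y'$ in cyclic order, define

$$\mu(I,J)=\tfrac12\{D(x,y)+D(x',y')-D(x',y)-D(y',x)\}\ge0 .$$

This is additive in each arc. Let points $z_1,\dots,z_N$ divide the boundary into arcs $e_i=[z_i,z_{i+1}]$. Additivity gives

$$D(z_k,z_l)=\sum_{i<j}\mu(e_i,e_j)\,\kappa_{ij}(z_k,z_l), \tag{3}$$

where $\kappa_{ij}$ is the cut that separates $z_{i+1},\dots,z_j$ from the other points. Moving each boundary point back to the preceding $z_i$ shows that a continuous Monge function is a uniform limit of nonnegative combinations of cuts.

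**Example.** Take three stations $p,q,r$, and any point $m$ on the arc between $p$ and $q$ that omits $r$. Two applications of (2) and the triangle inequality give

$$2T(m,r)\ge T(p,r)+T(q,r)-T(p,q).$$

Thus an early arrival from $p$ at $q$ forces a late arrival along rays that were never observed. Fermat's principle alone gives no bound with a negative coefficient.

### 3.2 The Dual Problem $\mathcal D$

A *bundle* is a finite positive measure $\pi$ on paths with ends in $\partial\Omega$, of finite total length. Its *ray density* is the measure $\rho_\pi$ defined by $\int s\,d\rho_\pi=\int(\int_\gamma s)\,d\pi(\gamma)$. We say that $\pi$ *carries* $\boldsymbol\lambda\in\mathbf R^n$ if

$$\boldsymbol\lambda\cdot\mathbf f[\kappa_I]\le\int\kappa_I(\gamma(0),\gamma(1))\,d\pi(\gamma)\quad\text{for every arc }I. \tag{4}$$

The components of $\boldsymbol\lambda$ may have either sign. Define

$$v(\mathcal D)=\sup_{\pi\text{ carries }\boldsymbol\lambda}\big\{\boldsymbol\lambda\cdot\boldsymbol\delta-\chi\|\boldsymbol\lambda\|_*-b\,(\rho_\pi-w\,dx)_+(\Omega)\big\}. \tag{5}$$

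This has the form of Stark's equation (35), with the ray density in place of a linear combination of data kernels.

**Proposition 1.** $v(\mathcal D)\le v(\chi)$.

*Proof.* Inequality (4) extends from cuts to continuous Monge functions. With Fermat's principle it gives $\boldsymbol\lambda\cdot\mathbf f[T[s]]\le\int s\,d\rho_\pi$. Hence for feasible $s$,

$$H[s]\ge\boldsymbol\lambda\cdot\mathbf f[T[s]]-\int s\,(d\rho_\pi-w\,dx),$$

and the right side is at least the expression in (5). □

## 4 Convexity

### 4.1 The Attainable Travel Times

**Theorem 2.** *Let $\Omega$ be planar and let $s$ be continuous and positive. For a function $D$ on $\partial\Omega\times\partial\Omega$ the following are equivalent.*

1. *$D$ is Monge and $D\le T[s]$.*
2. *There are continuous $s_k$ with $0<s_k\le s$ such that the area of $\{s_k\ne s\}$ tends to zero and $T[s_k]\to D$ uniformly.*

Statement 2 implies statement 1 by passage to the limit. Before proving the converse we record its use.

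**Corollary 3.** *The strict bound (1) is the value of the convex program*

$$\inf\{H[s]:\ s\in\mathsf C,\ D\text{ Monge},\ D\le T[s],\ \|\mathbf f[D]-\boldsymbol\delta\|<\chi\}. \tag{6}$$

*In particular $v$ is convex, and is continuous on $(\chi_0,\infty)$.*

*Proof.* Taking $D=T[s]$ shows that (6) is at most (1). Theorem 2 gives the reverse inequality. The constraints in (6) are convex because $T$ is concave. □

The same proof applies to $H[s]=\int\varphi(x,s(x))\,dx$ for bounded measurable $\varphi$ that is convex in its second argument.

Notice also that $s$ can always be raised to $b$ in (6). So whenever the confidence region is nonempty, the upper strict bound on a nonnegative average of slowness is the prior bound itself.

Two lemmas prove the theorem. The first finds rays for $D$. The second turns them into channels.

### 4.2 Finding the Rays

We use the following result.

**Okamura–Seymour theorem [13].** *Let a plane graph have nonnegative even integer edge capacities, and nonnegative even integer demands between pairs of vertices on its outer face. Suppose that, for every set of vertices, the capacity leaving the set is at least the total demand it separates. Then each demand can be met by that many paths, with no edge used more often than its capacity.*

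**Lemma 4.** *Let $D\le T[s]$ be Monge, with $\mu(I,J)>0$ for all disjoint arcs of positive length. Let $P\subset\partial\Omega$ be finite and $\varepsilon>0$. There is a map $U:\Omega\to\mathbf R^P$ such that:*

- *$|U(x)-U(y)|_\infty\le\tau_s(x,y)$ for all $x,y\in\Omega$;*
- *$U_r(p)=D(r,p)$ for $r,p\in P$;*
- *any $p\neq q$ in $P$ are joined by a path $\gamma$ for which $U\circ\gamma$ has $\ell_\infty$-length at most $D(p,q)+\varepsilon$.*

*Proof.* For each pair choose disjoint arcs $I\ni p$ and $J\ni q$ of length at most $\varepsilon/(4\max s)$. Constants $C$ below do not depend on $h$ or $M$.

*Step 1: a graph.* Cut $\Omega$ by a square grid of small spacing $h$. The resulting cells are convex, with perimeter at most $4h$. The grid and $\partial\Omega$ form a *base graph*.

Add finitely many chords so that any two base vertices $x,y$ are joined by a polygonal path with time at most $\tau_s(x,y)+h$. Let $G$ be the resulting plane graph. Its vertices are all intersection points, the points of $P$, and the ends of the chosen arcs.

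Give each edge $e$ the length $\ell(e)=\int_es$. Every vertex is joined in $G$ to a base vertex by a path of Euclidean length at most $6h$. So distance in $G$ lies between $\tau_s$ and $\tau_s+Ch$.

*Step 2: a flow.* Let $e_1,\dots,e_N$ be the boundary edges of $G$. Form the dual graph $G^*$, with one vertex in each bounded face and a separate terminal $t_i$ outside each $e_i$. All terminals lie on the outer face of $G^*$. Give the edge dual to $e$ the capacity $\ell(e)$, and give the pair $t_i,t_j$ the demand $\mu(e_i,e_j)$.

We check the cut condition. Let $S$ be a set of vertices of $G^*$, and let $E_S$ consist of the edges of $G$ dual to those leaving $S$. Interior vertices have even degree in $E_S$. The boundary vertex between $e_{i-1}$ and $e_i$ has odd degree exactly when $S$ separates $t_{i-1}$ from $t_i$. Thus $E_S$ contains edge-disjoint paths that pair off the odd vertices.

If $S$ separates $t_i$ from $t_j$, an odd number of odd vertices lie between $e_i$ and $e_j$. Hence $\kappa_{ij}$ separates the ends of one of these paths. By (3), the demand separated by $S$ is at most the sum, over the paths, of $D$ evaluated at their ends. Since $D\le T[s]$, this sum is at most $\ell(E_S)$.

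Choose $M$ so large that $M h$ exceeds $N^2$ plus the number of edges of $G$. Multiply capacities and demands by $M$. Round capacities up, and demands down, to even integers. The cut condition still holds, so the Okamura–Seymour theorem applies.

Draw each routed path as a polygonal curve in $\Omega$ from $e_i$ to $e_j$, and call it a *strand*. We may put the strands in general position: they avoid vertices, cross one another only at transversal double points off $G$, and meet each edge at most $M\ell(e)+2$ times.

*Step 3: uncrossing.* Among such systems, with the same number of strands between each two boundary edges, take one with the fewest crossings.

No strand crosses itself, since the loop could be deleted. No two strands cross twice. If they did, we could exchange their portions between two crossings and pull them apart at those two points. This preserves the ends and the total number of meetings with each edge, and removes two crossings.

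For vertices $x,y$, let $\nu_h(x,y)$ be $M^{-1}$ times the number of strands separating them. This is a pseudometric. A separating strand meets every path in $G$ from $x$ to $y$. Together with (3), this gives

$$\nu_h\le\tau_s+Ch\ \text{ on all vertices},\qquad|\nu_h-D|\le2h\ \text{ on boundary vertices}. \tag{7}$$

A strand that meets a cell must meet its perimeter. Therefore

$$\text{at most }CMh\text{ strands meet any disc of radius }2h. \tag{8}$$

*Step 4: the map.* Assign to each $x\in\Omega$ a vertex $[x]$ within distance $2h$. Take $[x]=x$ for vertices, and $[x]\in\partial\Omega$ for boundary points. Put $U^h_r(x)=\nu_h(r,[x])$ for $r\in P$.

By (7), $|U^h(x)-U^h(y)|_\infty\le\tau_s(x,y)+Ch$. The Arzelà–Ascoli argument gives a sequence $h\to0$ along which $U^h$ converges uniformly to a map $U$ with the first two properties.

*Step 5: the paths.* Fix $p,q$ and their arcs $I,J$. For small $h$, at least $M\mu(I,J)/2$ strands join $I$ to $J$. The base graph has length at most $C/h$, so all the strands together meet it at most $CM/h$ times. Some strand $c$ from $I$ to $J$ therefore meets it at most $C/h$ times, with $C$ now depending on $\mu(I,J)$.

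Call these points $y_0,\dots,y_m$, in order along $c$. Consecutive points share a cell, so the polygon through them has length bounded independently of $h$. Along a further subsequence these polygons, traversed at constant speed, converge uniformly to a path $\gamma$ from some $p'\in I$ to some $q'\in J$.

Fix $0=t_0<\dots<t_k=1$. Choose points $x_0=y_0,x_1,\dots,x_k=y_m$ among the $y_i$, in order, with $x_l\to\gamma(t_l)$. Discard the strands that pass within $2h$ of some $x_l$; by (8) there are at most $C(k+1)Mh$ of them.

A remaining strand that separates $[x_{l-1}]$ from $[x_l]$ crosses $c$ between $x_{l-1}$ and $x_l$. It crosses $c$ only once. So it does this for just one $l$, and it separates $[x_0]$ from $[x_k]$. Consequently

$$\sum_l\nu_h([x_{l-1}],[x_l])\le\nu_h([x_0],[x_k])+Ck(k+1)h .$$

Letting $h\to0$ and using (7),

$$\sum_l|U(\gamma(t_l))-U(\gamma(t_{l-1}))|_\infty\le D(p',q').$$

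The partition was arbitrary, so $U\circ\gamma$ has length at most $D(p',q')\le D(p,q)+\varepsilon/2$. Extending $\gamma$ along $I$ and $J$ to $p$ and $q$ adds at most $\varepsilon/2$. There are finitely many pairs, so one subsequence serves for all. □

### 4.3 Making the Channels

**Lemma 5.** *Let $d\ge2$, let $s$ be continuous, and let $0<a\le\min s$. Suppose $U:\Omega\to\mathbf R^N$ satisfies $|U(x)-U(y)|_\infty\le\tau_s(x,y)$. Given finitely many paths $\gamma_j$, a finite set $P\subset\Omega$, and $\varepsilon>0$, there is a continuous $s'$ with $a\le s'\le s$, equal to $s$ outside a set of measure less than $\varepsilon$, such that*

$$\tau_{s'}(x,y)\ge|U(x)-U(y)|_\infty-\varepsilon\qquad(x,y\in P),$$

$$\int_{\gamma_j}s'\le\int_0^1\max\{a|\gamma_j'|,\ |(U\circ\gamma_j)'|_\infty\}\,dt+\varepsilon .$$

*Proof.* The union $Z$ of the paths is compact and rectifiable, and has Lebesgue measure zero.

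A Lipschitz map has a tangential derivative at $\mathcal H^1$-almost every point of a rectifiable curve, and the derivatives along two such curves agree almost everywhere on their intersection [1, section 2.11]. Hence there is a Borel function $c$ on $Z$, with $0\le c\le s$, such that every path $\beta$ satisfies

$$|(U\circ\beta)'(t)|_\infty=c(\beta(t))\,|\beta'(t)|\quad\text{for almost every }t\text{ with }\beta(t)\in Z .$$

By the Vitali–Carathéodory theorem there is a lower semicontinuous $c'\ge\max(a,c)$ on $Z$ with $\int_{\gamma_j}\{c'-\max(a,c)\}<\varepsilon$ for all $j$. Put $\bar s=\min(s,c')$ on $Z$ and $\bar s=s$ elsewhere. For every path $\beta$ from $x$ to $y$,

$$\int_\beta\bar s\ge\int_0^1|(U\circ\beta)'|_\infty\,dt\ge|U(x)-U(y)|_\infty .$$

The continuous functions

$$s_k(x)=\min\Big\{s(x),\ \min_{y\in Z}\big(\bar s(y)+k|x-y|\big)\Big\}$$

are at least $a$ and increase to $\bar s$. They equal $s$ farther than $(\max s)/k$ from $Z$. Each satisfies the second inequality of the lemma.

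For the first inequality, take paths $\beta_k$ from $x$ to $y$ with $\int_{\beta_k}s_k\le\tau_{s_k}(x,y)+1/k$. Their lengths are bounded because $s_k\ge a$. So a subsequence, traversed at constant speed, converges uniformly to a path $\beta$. Lower semicontinuity of weighted length gives $\int_\beta s_m\le\lim_k\tau_{s_k}(x,y)$ for each $m$. Let $m\to\infty$ to obtain

$$|U(x)-U(y)|_\infty\le\lim_k\tau_{s_k}(x,y).$$

Take $s'=s_k$ with $k$ large. □

### 4.4 Proof of Theorem 2

Let $R$ be the radial projection of $\partial\Omega$ onto a circle centered at an interior point. The function $D_0(p,q)=|R(p)-R(q)|$ is Monge, and has $\mu(I,J)>0$ for disjoint arcs of positive length. If the circle is small, $D_0\le T[s]$. Replacing $D$ by $(1-\varepsilon)D+\varepsilon D_0$, we may assume that Lemma 4 applies.

Apply it with $P$ an $\varepsilon$-net of the boundary. Choose $a\le\min s$ so small that $a$ times the Euclidean length of each resulting path is at most $\varepsilon$. Since $|U(p)-U(q)|_\infty\ge D(p,q)$, Lemma 5 gives $s'$ with

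$$D(p,q)-\varepsilon\le T[s'](p,q)\le D(p,q)+3\varepsilon\qquad(p,q\in P).$$

Both $D$ and $T[s']$ are Lipschitz in each variable with constant $\max s$. So they differ by $O(\varepsilon)$ everywhere. Let $\varepsilon\to0$. □

## 5 Duality Gaps and Discretization Error

In this section $\eta>0$ is small and constants depend only on $\Omega$, $b$ and $w$. The finite set $V\subset\partial\Omega$ contains the stations and divides the boundary into $O(n+1/\eta)$ arcs $e_i$ of length at most $\eta$.

### 5.1 Smoothing and Repair

For $z\in\Omega$ put $A_zx=(1-\eta)x+\eta z$. For measurable $\sigma$ with $0\le\sigma\le b$, let $K\sigma(x)$ be the mean of $\sigma(A_zx)$ over $z\in\Omega$.

This is the mean of $\sigma$ over a translate of $\eta\Omega$, so $K\sigma$ is Lipschitz with constant at most $\Lambda=C/\eta$. Since $w$ is bounded and of bounded variation, a change of variables gives $|H[K\sigma]-H[\sigma]|\le C\eta$.

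Given a path $\gamma$ from $p$ to $q$, consider the path that runs straight from $p$ to $A_zp$, follows $A_z\gamma$, and then runs straight to $q$. Choosing $z$ uniformly gives a bundle of mass one. Its ray density is an integrable function $\rho_\gamma$, and

$$\int\sigma\rho_\gamma\le\int_\gamma K\sigma+2\eta b\operatorname{diam}\Omega . \tag{9}$$

For $s\in\mathsf C$ it follows that $T[s]\le T[Ks]+2\eta b\operatorname{diam}\Omega$.

**Lemma 6.** *Let $\sigma$ be continuous with $0\le\sigma\le b$. Let $D$ be Monge on $V$, with $D(p,q)\le b|p-q|$ and $D\le T[\sigma]+C_1\eta$ there. Then some $s\in\mathsf C$ satisfies*

$$|T[s]-D|\le C\eta^{1/3}\ \text{ on }V,\qquad|H[s]-H[\sigma]|\le C\eta^{1/3},$$

*where $C$ may also depend on $C_1$.*

*Proof.* Put $\varepsilon=\eta^{1/3}$ and $r=\eta^{2/3}$. In (3), the total weight of the pairs involving $e_i$ is $D(z_i,z_{i+1})\le b|e_i|$.

Call $e_i$ *bad* if the boundary turns through more than $\varepsilon$ within arc length $2r$ of it. The total turning is $2\pi$, so the bad arcs have total length at most $Cr/\varepsilon=C\varepsilon$.

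Delete the terms of (3) that involve a bad arc. In each remaining term, let the two ends of the cut be uniformly distributed on $e_i$ and $e_j$. This defines a Monge function $\tilde D$ on the whole boundary, with $D-C\varepsilon\le\tilde D\le D$ on $V$. Moreover, $\tilde D(x,y)$ is at most $b$ times the length of the good part of either arc joining $x$ to $y$. Hence $\tilde D\le T[\sigma]+C\eta$ everywhere.

Choose $\tilde\sigma\in\mathsf C$ with $\tilde\sigma\ge\sigma$, equal to $b$ within $r$ of the boundary, and at most $\sigma+\eta$ farther than $2r$ from it. Then $T[\tilde\sigma](x,y)\ge b\min(|x-y|,r)$. There are two cases.

- Suppose $x$ and $y$ are joined by a boundary arc of length at most $r$. Either that arc has no good part and $\tilde D(x,y)=0$, or it turns through at most $\varepsilon$ and $\tilde D(x,y)\le b|x-y|/\cos\varepsilon$.
- Otherwise $|x-y|\ge r/C$. Then $T[\tilde\sigma](x,y)\ge r/C$, and the additive error $C\eta$ is at most $C\varepsilon\,T[\tilde\sigma](x,y)$.

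In both cases $\tilde D\le(1+C\varepsilon)T[\tilde\sigma]$. Apply Theorem 2 to $\tilde D/(1+C\varepsilon)$ and $\tilde\sigma$. □

### 5.2 There Is No Duality Gap

**Theorem 7.** *If $\chi>\chi_0$, then $v(\mathcal D)=v(\chi)$.*

*Proof.* Consider minimizing $H[\sigma]$ over measurable $0\le\sigma\le b$ and Monge $D$ on $V$, subject to $\|\mathbf f[D]-\boldsymbol\delta\|\le\chi$ and

$$D(p,q)\le b|p-q|,\qquad D(p,q)\le\int\sigma\rho_\gamma \tag{10}$$

for all distinct $p,q\in V$ and all paths $\gamma$ joining them. By (9), Lemma 6 applies to $K\sigma$ and $D$. So the value is at least $v(\chi+\varepsilon)-\varepsilon$, where $\varepsilon=C\eta^{1/3}$.

The pairs $(\sigma,D)$ satisfying the first family in (10) form a compact set, with the weak-star topology on $\sigma$. The other constraints are closed, and $H$ is continuous. Hence finitely many paths already force the value to be at least $v(\chi+\varepsilon)-2\varepsilon$.

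Keep only those paths. If $s\in\mathsf C$ has misfit less than $\chi$, then $\sigma=s$, with $D$ a multiple of $T[s]$ slightly less than one, satisfies the misfit constraint and (10) strictly. Lagrangian duality [11, section 8.6] therefore applies. After writing the norm as a maximum over its dual ball, it supplies $\boldsymbol\lambda$, and multipliers $y_{pq},y_\gamma\ge0$ for (10), such that the value is at most

$$\boldsymbol\lambda\cdot\boldsymbol\delta-\chi\|\boldsymbol\lambda\|_*-b\sum y_{pq}|p-q|+\inf_\sigma\int\Big(w-\sum y_\gamma\rho_\gamma\Big)\sigma$$

$$+\ \inf_D\Big\{\sum y_{pq}D(p,q)+\sum y_\gamma D(\gamma(0),\gamma(1))-\boldsymbol\lambda\cdot\mathbf f[D]\Big\}.$$

Let $\pi$ consist of the chords $[p,q]$ with masses $y_{pq}$, together with the bundles of section 5.1 with masses $y_\gamma$.

The last infimum is over a cone and is finite, so it is zero. Testing it on cuts shows that $\pi$ carries $\boldsymbol\lambda$. The infimum over $\sigma$ equals $-b\int(\sum y_\gamma\rho_\gamma-w)_+$. So the whole expression is at most the dual objective (5) at $(\boldsymbol\lambda,\pi)$.

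Thus $v(\mathcal D)\ge v(\chi+\varepsilon)-2\varepsilon$. Let $\eta\to0$, and use Corollary 3 and Proposition 1. □

### 5.3 Bracketing by Linear Programs

Let $X\supset V$ be an $\eta^5$-net of $\Omega$ with $O(n+\eta^{-10})$ points. Let $w_x$ be the integral of $w$ over the Voronoi cell of $x$. The unknowns are $\sigma_x\in[\eta,b+\eta]$, potentials $u_p(x)$, and a Monge function $D$ on $V$. For $x,y\in X$ and $p,q\in V$ require

$$|\sigma_x-\sigma_y|\le\Lambda|x-y|,\qquad u_p(p)=0,\qquad|u_p(x)-u_p(y)|\le(\sigma_x+\Lambda|x-y|)\,|x-y|,$$

$$D(p,q)\le b|p-q|,\qquad D(p,q)\le u_p(q)+2\eta b\operatorname{diam}\Omega,\qquad\|\mathbf f[D]-\boldsymbol\delta\|\le\chi .$$

Let $v_\eta(\chi)$ be the minimum of $\sum_xw_x\sigma_x-C_2\eta$, where $C_2$ is a large enough constant. For weighted one-norm or infinity-norm misfit, this is a linear program of size polynomial in $n$ and $1/\eta$.

**Theorem 8.** *With $\varepsilon=C\eta^{1/3}$,*

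$$v_\eta(\chi)\le v(\chi)\le v_\eta(\chi-\varepsilon)+\varepsilon .$$

*For fixed $\chi>\chi_0$, the width of this bracket is $O(\varepsilon)$ as $\eta\to0$.*

*Proof.* If $s$ is feasible for (1), take $\sigma=Ks+\eta$, $u_p=\tau_\sigma(p,\cdot)$ and $D=T[s]$. These satisfy the constraints, and $|\sum w_x\sigma_x-H[s]|\le C_2\eta$. This proves the first inequality.

Conversely, extend a feasible $(\sigma_x)$ to a $\Lambda$-Lipschitz function $\sigma$ with values in $[\eta,b+\eta]$. A nearly fastest path between $p,q\in V$ has length at most $C/\eta$. Cut it into at most $C\eta^{-4}$ pieces of length at most $\eta^3$, and move the division points to nearest points of $X$.

On each piece $\sigma$ varies by at most $C\eta^2$. So the increment of $u_p$ exceeds the time along the piece by at most $C\eta^5$. Summing gives $D\le T[\sigma]+C\eta$ on $V$. Lemma 6, applied to $b\sigma/(b+\eta)$, now yields $v(\chi+\varepsilon)\le v_\eta(\chi)+\varepsilon$. This is the second inequality.

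The width is at most $v(\chi-\varepsilon)-v(\chi+\varepsilon)+2\varepsilon$. This is $O(\varepsilon)$ because $v$ is convex and finite near $\chi$. □

## 6 Beyond the Plane

### 6.1 Three Dimensions Are Hard

**Theorem 9.** *Let $\Omega$ be the unit cube in $\mathbf R^3$ and $b=1$. The uniform closure of $\{T[s]:s\in\mathsf C\}$ is not convex. Furthermore, given rational boundary stations, intervals for a list of travel times, and an integer $N$ in unary, it is NP-hard to distinguish the following cases:*

1. *some $s\in\mathsf C$ puts every listed time in its interval;*
2. *no $s\in\mathsf C$ does so, even when each interval is extended by $1/N$ at both ends.*

*Proof.* It is NP-complete to decide whether given pairs $p_i,q_i$ of distinct vertices in a square grid graph can be joined by vertex-disjoint paths [9]. We work in $[0,L]^3$ and rescale at the end. Draw the grid, with unit edges, as a set $\Gamma$ in the bottom face.

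Put $\theta=1/1000$, and place stations at the points of a square lattice of spacing $\theta$ in the top and bottom faces. Let $\ell(r)=L$ for top stations and $\ell(r)=\operatorname{dist}(r,\Gamma)$ for bottom stations. Require

$$T(p_i,q_i)\le\theta,\qquad T(p_i,p_j)\ge\tfrac12\quad(i\ne j),\qquad T(p_i,r)\ge\ell(r)-\theta\quad\text{for all stations }r .$$

If disjoint paths exist, with union $\Gamma'$, then $s=\min\{1,\zeta+\operatorname{dist}(\cdot,\Gamma')/\zeta\}$ meets these requirements for small $\zeta>0$.

Conversely, suppose some $s\in\mathsf C$ meets them to within $\theta$. Take a path $\beta_i$ from $p_i$ to $q_i$ with time less than $3\theta$. Since $s\le1$, every point $x$ of $\beta_i$ satisfies

$$\ell(r)\le5\theta+|x-r|\quad\text{for all stations }r .$$

The nearest top station shows that $x$ has height at most $6\theta$. The nearest bottom station then shows that $\operatorname{dist}(x,\Gamma)\le19\theta$.

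So $\beta_i$ visits the balls of radius $0.05$ about the grid vertices in the order of a walk from $p_i$ to $q_i$. If two of these walks shared a vertex, we would have $T(p_i,p_j)\le6\theta+0.1$, a contradiction. The walks therefore contain disjoint paths. Rescaling gives the reduction, with $N=1000L$.

For nonconvexity take $L=1$. Let $\Gamma_1,\Gamma_2$ be the two halves of the perimeter of the bottom face that join opposite corners $p,q$. Form the two channel models as above, and average their tables. Suppose a model reproduced the average to within $\theta$. The preceding argument would give a path from $p$ to $q$ on which

$$\operatorname{dist}(x,\Gamma_1)+\operatorname{dist}(x,\Gamma_2)\le38\theta .$$

That inequality holds only near $p$ and near $q$, so there is no such path. □

### 6.2 Weak Heterogeneity

Convexity returns, in every dimension and with a pointwise lower bound, when the contrast is small. Let $\Omega$ be the unit ball in $\mathbf R^d$, $d\ge2$. Take as prior $s=1+\varepsilon f$, with $f$ continuous and $0\le f\le1$.

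Suppose the noise-free data are binned residuals,

$$\iint\mathbf m(p,q)\,g(p,q)\,dp\,dq,\qquad g=\frac{T[s](p,q)-|p-q|}{\varepsilon},$$

where $\mathbf m$ is a fixed $n$-vector of bounded symmetric weights on $\partial\Omega\times\partial\Omega$. Let $v^\varepsilon$ be the infimum of $\int wf$ over models with misfit less than $\chi$.

Write $Xf(p,q)$ for the integral of $f$ along the chord $[p,q]$. Its adjoint $X^*$ takes bounded weights to integrable functions on $\Omega$.

**Theorem 10.** *Suppose some continuous $f$ with $0\le f\le1$, and some symmetric measurable $g$ with $0\le g\le Xf$, give misfit less than $\chi$. Then $v^\varepsilon\ge v^0$ for every $\varepsilon>0$, and $v^\varepsilon\to v^0$ as $\varepsilon\to0$, where*

$$v^0=\max_{\boldsymbol\lambda\in\mathbf R^n}\Big\{\boldsymbol\lambda\cdot\boldsymbol\delta-\chi\|\boldsymbol\lambda\|_*-\int_\Omega\big(X^*[(\boldsymbol\lambda\cdot\mathbf m)_+]-w\big)_+\Big\}. \tag{11}$$

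*Proof.* By Lagrangian duality, minimizing first over $g$ and then over $f$, the number (11) is the infimum of $\int wf$ over the pairs $(f,g)$ described in the hypothesis. Actual residuals satisfy $0\le g\le Xf$, so $v^\varepsilon\ge v^0$.

Now take any such pair. Write $g=k\,Xf$, with $k$ symmetric and $0\le k\le1$. By approximation in $L^1$ we may suppose that $k$ is continuous.

For a unit vector $\xi$, let $\phi(x,\xi)=f(x)k(p,q)$, where $p,q$ are the ends of the chord through $x$ in direction $\xi$. This function is continuous and even in $\xi$, and its integral along $[p,q]$ is $g(p,q)$. Define the metric

$$\Delta_\varepsilon(x,y)=\inf_\beta\int_0^1\{1+\varepsilon\phi(\beta,\beta'/|\beta'|)\}\,|\beta'|\,dt\ \le\ \tau_{1+\varepsilon f}(x,y),$$

the infimum being over paths from $x$ to $y$.

For fixed $p\ne q$, take constant-speed paths within $\varepsilon^2$ of the infimum. Their lengths tend to $|p-q|$. Their derivatives have mean $q-p$, and therefore converge to $q-p$ in $L^2$. It follows that

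$$\Delta_\varepsilon(p,q)=|p-q|+\varepsilon g(p,q)+o(\varepsilon).$$

Apply Lemma 5 to $s=1+\varepsilon f$, with $a=1$ and tolerance $\varepsilon^2$. Take $P$ to be an $\varepsilon^2$-net of the sphere, $U=(\Delta_\varepsilon(r,\cdot))_{r\in P}$, and the paths to be the chords between points of $P$. We obtain $s'=1+\varepsilon f'$ with $0\le f'\le f$, where $f'=f$ outside a set of volume $\varepsilon^2$, and

$$\Delta_\varepsilon(p,q)-\varepsilon^2\le T[s'](p,q)\le|p-q|+\varepsilon g(p,q)+\varepsilon^2\qquad(p,q\in P).$$

Since $T[s']$ and $\Delta_\varepsilon$ are Lipschitz and $g$ is continuous, the residuals of $s'$ converge to $g$ pointwise and boundedly. So $s'$ is feasible for small $\varepsilon$, and $\int wf'\to\int wf$. □

Freezing the rays amounts to imposing $g=Xf$. Its dual is (11) with $\boldsymbol\lambda\cdot\mathbf m$ in place of $(\boldsymbol\lambda\cdot\mathbf m)_+$. A linearized certificate is therefore valid for the nonlinear problem if it weights every ray nonnegatively, but otherwise it can fail however small the contrast.

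For example, a precisely measured small mean residual gives a small linearized upper bound on the mean of $f$. The limit of the true upper bounds is the prior bound $1$, because $f\equiv1$ is compatible with every admissible $g$.

## 7 Discussion

For planar first arrivals with the prior $0<s\le b$, the program of [15] can be carried out in full. There is an exact dual, each of its feasible points gives a valid bound, and finite computations bracket the answer. The Monge inequalities must be imposed around the whole boundary, including where there are no stations; the example in section 3.1 shows that they carry information there.

The main restriction is the absence of a pointwise lower bound on slowness. If we know that $s\ge a>0$, we may add that constraint to (6), and the result remains a conservative bound. By Theorem 2 it is also the limit of the exact bounds for priors that allow $s<a$ on a set whose area tends to zero. I have not proved that it is exact when the lower bound must hold at every point. Theorem 10 treats two-sided bounds only in the limit of small contrast.

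The extremal models contain channels narrower than any wavelength. The results thus describe what ray theory and pointwise information imply on their own. Tighter inferences must draw on something more, such as smoothness, later arrivals or finite-frequency effects. I have made no attempt to optimize the exponents in section 5.3, and a practical code would discretize more economically.

Two questions seem especially worth pursuing. Is the planar problem with a fixed contrast $b/a$ still tractable? And how far can the convex bounds given by Fermat's principle fall short of the exact ones in three dimensions?
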